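# The Parallel Time of Autonomous Exploration and Multi-Goal Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Ma and Du (2022) reduced autonomous exploration to multi-goal stochastic shortest path (SSP) and obtained the same sample complexity for both. We ask whether the two problems remain equally hard when a team of agents explores simultaneously and only elapsed time counts. They do not.

Let $L$ be the exploration radius and $S$ the number of states to explore. For every fixed $\eta>0$, a team of polynomial size solves multi-goal SSP in time $(1+\eta)(L+3)$. This is about the time an agent who knows the environment needs to reach one distant goal. For autonomous exploration, a team of $m$ agents may need time $\Omega(LS/\log(mSL))$, even if doubling the radius adds no state. More generally, if polynomially many states lie within radius $\kappa L$, the optimal time of a polynomial team is $\widetilde\Theta(L+LS/\kappa)$.

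The algorithm routes a stream of agents by the equilibrium of an exchange market. It also performs reward-free exploration of any MDP of horizon $H$ in time $(1+\eta)H+1$.

## 1. Introduction

In autonomous exploration (AX), a learner must find the states that are incrementally reachable from $s_0$ within $L$ expected steps, and learn to reach each of them (Lim & Auer, 2012). Cai et al. (2022) isolated the case in which every state is of this kind and called it multi-goal SSP. For both problems they proved the rate $LSA/\varepsilon^2$ at small error $\varepsilon$, where $A$ is the number of actions. For AX, their bounds match when the radii $L$ and $2L$ contain comparably many states, which they justify by a polynomial growth assumption.

These results suggest that discovering the relevant states adds little to the difficulty of learning to reach them. We test this on a second resource. Suppose many robots or simulators run at once. *How long does each problem take, and does the equivalence survive?*

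**Related Work.** Single-agent algorithms for AX include UcbExplore (Lim & Auer, 2012), DisCo (Tarbouriech et al., 2020), VALAE (Cai et al., 2022) and LAE (Chen et al., 2023). We know of no earlier study of AX with teams.

Parallel exploration of episodic MDPs has been studied in synchronous phases, each lasting one episode (Zhang et al., 2022; Cisneros-Velarde et al., 2023). Barnea et al. (2026) show that $H$ phases suffice for reward-free exploration with polynomially many agents, while $r<H$ phases require $\Omega(A^{(H-1)/r}/r)$ agents. A polynomial team in that model therefore needs $\widetilde\Theta(H^2)$ time steps.

The closest result to our upper bound concerns graphs. Dereniowski et al. (2015) explore any graph with $n$ vertices and radius $D$ in time $(1+\frac1{c-1}+o(1))D$, using $Dn^c$ agents. We obtain the same kind of guarantee under unknown stochastic transitions.

| Problem | Source | Agents | Time |
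|---|---|---|---|
| AX, multi-goal SSP | Cai et al. (2022) | 1 | $\widetilde O(LSA/\varepsilon^2)$ |
| Graph exploration | Dereniowski et al. (2015) | poly | $(1+\eta)D$ |
| Episodic reward-free | Barnea et al. (2026) | poly | $H^2$ |
| Multi-goal SSP; AX with polynomial growth | **Cor. 3.3** | poly | $(1+\eta)(L+3)$ |
| AX with margin $\kappa$ | **Thm. 3.2** | poly | $O(L+LS/\kappa)$ |
| Episodic reward-free, staggered starts | **Thm. 3.5** | poly | $(1+\eta)H+1$ |
| Lower bound, AX with margin $\kappa$ | **Thm. 4.1** | $m$ | $\Omega(LS/(\kappa\log(mSL)))$ |

*Table 1. The margin is defined in Sect. 2. The first row shows only the leading term in $1/\varepsilon$.*

### 1.1 Contributions

1. We show that a polynomial team solves multi-goal SSP in time $(1+\eta)(L+3)$, and that time $L$ is necessary. For small $\varepsilon$, time $\widetilde O(L)$ is attainable with only $\widetilde O(LSA/\varepsilon^2)$ steps in total.
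2. We show that AX is inherently sequential. Up to a logarithm, no polynomial team removes the factor $LS$ from the single-agent rate.
3. We determine the transition between these two regimes up to a logarithmic factor. Polynomial growth at all radii puts AX in the fast regime, whereas having equally many states at radii $L$ and $2L$ does not.

### 1.2 Main Difficulties and Technique Overview

**Routing Agents Before Their Destination Is Known.** Learning one layer and then sending new agents from $s_0$ takes about $L^2$ time. To be faster, agents must already be on their way when their destination is discovered. We borrow two ideas from Dereniowski et al. (2015): release a wave of agents at every step, and analyze the waves by a telescoping product. Their routing rule relies on a tree, in which each vertex has one path from the root. In an MDP, paths split at random, merge and cycle.

We replace that rule by a market. Each state sells its current population and buys its next one, and each unexplored action has one unit of money with which to attract agents. At equilibrium, if an unexplored action receives few agents, then populations along the paths to it grow by a large factor. This holds for all policies at once. Populations are bounded, so it cannot continue for long.

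**Forcing Sequential Discovery.** All states of interest lie within radius $L$, but the order in which they become controllable can have depth close to $S$. We build a long sequence of combination locks, all close to $s_0$, each guarding the key to the next. This is a form of pointer chasing (cf. Nisan & Wigderson, 1993). The wrong branches of the locks are too numerous to search. Random transitions make them uncontrollable, so they do not count towards $S$.

## 2. Preliminaries

**Notations.** We write $pf=\sum_s p(s)f(s)$, and $\mathbb V(p,f)$ for the variance of $f$ under $p$. Inequalities between vectors are entrywise. The indicator vector of a set $\mathcal X$ is $\mathbf 1_{\mathcal X}$.

**Markov Decision Process.** An MDP $M$ has a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, an unknown kernel $P$ and an initial state $s_0$. The action RESET leads from every state to $s_0$, and $\mathcal A'=\mathcal A\setminus\{\mathrm{RESET}\}$. Every step costs $1$.

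Let $V^\pi_g(s)$ be the expected time for policy $\pi$ to reach $g$ from $s$. A policy is *restricted on* $\mathcal X$ if it takes RESET outside $\mathcal X$. The optimal value among such policies is $V^*_{\mathcal X,g}$.

**Incrementally $L$-controllable States.** For $L\ge1$, let $\mathcal S_L^\to$ be the smallest set that contains $s_0$ and satisfies

$$\mathcal X\subseteq\mathcal S_L^\to\ \text{ and }\ V^*_{\mathcal X,g}(s_0)\le L\quad\Longrightarrow\quad g\in\mathcal S_L^\to.\tag{1}$$

This set is finite, and we write $S_L$ for its size. It can be listed as $g_1=s_0,g_2,\dots$ so that $V^*_{\{g_1,\dots,g_{i-1}\},g_i}(s_0)\le L$ for all $i$ (Lim & Auer, 2012, Prop. 6; Chen et al., 2023, Lem. 1).

**Teams and Parallel Time.** A team consists of $m$ agents, each starting at $s_0$ in its own copy of $M$. At every *tick*, a controller who has seen all past transitions chooses one action per agent. The agents then move independently. Time is the number of ticks, and computation is free.

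**Definition 2.1.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. A team *solves AX* on a class of MDPs if, on each of them, with probability at least $1-\delta$ it outputs a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies such that

$$V_g^{\pi_g}(s_0)\le V^*_{\mathcal S_L^\to,g}(s_0)+\varepsilon L\qquad\text{for all }g\in\mathcal S_L^\to.$$

*Multi-goal SSP* is the case $\mathcal S_L^\to=\mathcal S$.

Our lower bounds use only the weaker requirement $V_g^{\pi_g}(s_0)\le(1+\varepsilon)L$. They allow randomized and history-dependent output policies.

**Definition 2.2 (Margin).** For $\kappa\ge1$ and integers $S\le N$, the class $\mathfrak M(L,S,\kappa,N)$ consists of the MDPs with $A$ actions, $S_L\le S$ and $S_{\kappa L}\le N$. We call $\kappa$ the *margin*. The team knows the parameters of the class.

VALAE works with margin $2$ and LAE with margin $1+\varepsilon$. A multi-goal SSP instance with $S$ states lies in $\mathfrak M(L,S,\kappa,S)$ for every $\kappa$.

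### 2.1 Review of Prior Algorithms

VALAE first finds a set between $\mathcal S_L^\to$ and $\mathcal S_{2L}^\to$. It merges all other states into a single state, and then solves multi-goal SSP in the resulting MDP $M^\dagger$. It tests one policy at a time, and each policy depends on the preceding tests. We reuse $M^\dagger$ in Appendix E.

## 3. Algorithms and Parallel Time Bounds

The algorithm has three components. A pessimistic model decides which states may be explored, a market decides where agents go, and staggered squads collect the samples.

### 3.1 The Pessimistic Model

Let $\bar P_{s,a}$ be the empirical distribution of $n$ samples from a pair $(s,a)\in\mathcal S\times\mathcal A'$. For a small $\beta>0$, set

$$\hat P_{s,a}(s')=\big(\bar P_{s,a}(s')-\beta\big)\,\mathbb I\big[\bar P_{s,a}(s')\ge2\beta\big].\tag{2}$$

Each row has at most $1/(2\beta)$ nonzero entries, and each of these is at least $\beta$. If all entries of $\bar P$ are within $\beta$ of $P$, then $P-3\beta\le\hat P\le P$.

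The MDP $\hat M$ follows $\hat P$ and sends the missing probability to a new state $\bot$, where only RESET is available. RESET keeps its usual effect. For a set $\mathcal D$ of pairs, $\hat V_{\mathcal D,g}$ is the optimal value in $\hat M$ among policies that use only RESET and pairs in $\mathcal D$.

### 3.2 Routing by Market Equilibrium

Let $\mathcal V$ be a finite set of states. Let $\mathcal D\subseteq\mathcal V\times\mathcal A'$ be a set of *learned* pairs, whose rows $\hat P_{s,a}$ are supported in $\mathcal V$. Let $U$ be the number of other pairs in $\mathcal V\times\mathcal A'$.

Fix a population $\mu>0$ and an inflow $b>0$ on $\mathcal V$. An *allocation* is a vector $x\ge0$ on $\mathcal V\times\mathcal A'$ with $\sum_a x(s,a)=\mu(s)$ for all $s$. It produces the population

$$\nu_x=b+\sum_{(s,a)\in\mathcal D}x(s,a)\hat P_{s,a}.$$

**Lemma 3.1 (Equilibrium).** There exist an allocation $x$ and prices $h\ge0$ on $\mathcal V$ such that $bh=U$ and, for all $(s,a)\in\mathcal V\times\mathcal A'$,

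$$\frac{\nu_x(s)}{\mu(s)}\,h(s)\ \ge\ \begin{cases}\hat P_{s,a}h&\text{if }(s,a)\in\mathcal D,\\ 1/x(s,a)&\text{otherwise.}\end{cases}\tag{3}$$

The right side of (3) is what state $s$ earns per unit of population sent to action $a$. The state spends $\nu_x(s)h(s)$ on its next population. This is a variant of the linear exchange model (Gale, 1976).

### 3.3 The Wave Algorithm

Given $\eta\in(0,1]$, set

$$\beta=\frac{\varepsilon}{12SL^2},\qquad p_0=\frac1{L+1},\qquad k=\min\{S,\lceil\kappa/6\rceil\},\qquad q=\frac{3(k-1)}\kappa\le\frac12,$$

$$\Delta=\Big\lfloor\frac{(1+\eta)(L+2)}{1-q}\Big\rfloor+1,\qquad T=\lceil S/k\rceil\,\Delta.$$

The remaining parameters are derived from $\beta$, $p_0$ and $T$:

$$n=\Big\lceil\frac2{\beta^2}\ln\frac{4NA}\delta\Big\rceil,\quad Z=\frac{NA}\beta,\quad \theta=\Big(\frac{p_0}{6T^2ZA}\Big)^{2+3/\eta},\quad \zeta=\frac\theta{2TZ},\quad w=\Big\lceil\frac{4n}\theta\Big\rceil.\tag{4}$$

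For each $1\le i\le j\le T$ there is a *squad* $(i,j)$ of $w$ agents. It is active during ticks $i,\dots,j$ and takes RESET at all other ticks. It reports only the transitions that it makes at tick $j$.

The algorithm maintains learned pairs $\mathcal D_t$, *seen* states $\mathcal V_t$, *admitted* states $\mathcal K_t\subseteq\mathcal V_t$, and a model population $\mu_t$. The inflow is $b_t=\mathbf 1_{\{s_0\}}+\zeta\mathbf 1_{\mathcal V_t}$. Its second term is fictitious and serves only to keep $\mu_t\ge\zeta$ on $\mathcal V_t$.

> **Algorithm 1 (WAVES).** Initialize $\mathcal D_1=\emptyset$, $\mathcal K_1=\mathcal V_1=\{s_0\}$ and $\mu_1=b_1$. For $t=1,\dots,T$:
>
> 1. Apply Lem. 3.1 to $(\mathcal V_t,\mathcal D_t,\mu_t,b_t)$ to obtain $(x_t,h_t)$.
> 2. Each active agent at a state $s\in\mathcal V_t$ independently takes action $a$ with probability $\pi_t(a|s)=x_t(s,a)/\mu_t(s)$. Agents outside $\mathcal V_t$ take RESET.
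> 3. Set $\mathcal D_{t+1}=\mathcal D_t\cup\{(s,a)\in\mathcal K_t\times\mathcal A':x_t(s,a)\ge\theta\}$. For each new pair, compute (2) from the first $n$ reporting agents that took it. Abort if there are fewer than $n$.
> 4. Obtain $\mathcal V_{t+1}$ by adding the supports of the new rows to $\mathcal V_t$. Set
> $$\mathcal K_{t+1}=\{g\in\mathcal S:\hat V_{\mathcal D_{t+1},g}(s_0)\le\kappa L\},\qquad \mu_{t+1}=b_{t+1}+\sum_{(s,a)\in\mathcal D_{t+1}}x_t(s,a)\hat P_{s,a}.$$
>
> **Output:** $\mathcal K_{T+1}$ and the stationary policies that attain $\hat V_{\mathcal D_{T+1},g}$.

**Theorem 3.2 (Parallel Time for AX).** Let $\kappa\ge1+\varepsilon$ and $\eta\in(0,1]$. Alg. 1 solves AX on $\mathfrak M(L,S,\kappa,N)$ with $(LNA/\varepsilon)^{O(1/\eta)}\ln(2/\delta)$ agents in time

$$T\le(1+\eta)(L+3)\Big(1+\frac{18S}\kappa\Big).$$

**Corollary 3.3 (Multi-Goal SSP and Polynomial Growth).** Fix $\eta\in(0,1]$. A team of size polynomial in $L,S,A,1/\varepsilon$ and $\ln(2/\delta)$ solves multi-goal SSP in time $(1+\eta)(L+3)$. The same holds for AX if $S_R\le C_0R^\alpha$ for all $R\ge1$, where $C_0,\alpha$ are known constants.

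*Proof.* Apply Thm. 3.2 with $\eta/3$ in place of $\eta$ and with $\kappa=54S/\eta$. For multi-goal SSP take $N=S$. Under polynomial growth take $S=\lceil C_0L^\alpha\rceil$ and $N=\lceil C_0(\kappa L)^\alpha\rceil$. ∎

A second stage reduces the dependence of the team size on $\varepsilon$.

**Theorem 3.4 (Linear Speedup).** Let $\kappa\ge2$. There is $m_0=(LNA)^{O(1)}\ln(2/\delta)$, independent of $\varepsilon$, such that any $m\ge m_0$ agents can solve AX on $\mathfrak M(L,S,\kappa,N)$. With probability at least $1-\delta$, the time is

$$\widetilde O\Big(L+\frac{LS}\kappa+\frac{LS_{2L}A}{m\,\varepsilon^2}+\frac{L^3S_{2L}^3A}{m\,\varepsilon^{4/3}}\Big).$$

For multi-goal SSP with sufficiently small $\varepsilon$, a team of $\lceil SA/\varepsilon^2\rceil$ agents thus finishes in time $\widetilde O(L)$. Its total number of steps is $\widetilde O(LSA/\varepsilon^2)$, which is the minimax rate for one agent.

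**Theorem 3.5 (Episodic Reward-Free Exploration).** Consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. Suppose each agent may start its single episode at any tick. Then $(HSA/\varepsilon)^{O(1/\eta)}\ln(2/\delta)$ agents learn a model within $(1+\eta)H+1$ ticks. With probability at least $1-\delta$, planning in this model gives an $\varepsilon$-optimal policy for every reward function with values in $[0,1]$.

This is consistent with the lower bound of Barnea et al. (2026), which concerns synchronous phases. Our agents act on what agents a few steps ahead of them have just seen.

## 4. A Minimax Lower Bound for Teams

**Theorem 4.1.** There is a universal constant $C$ with the following property. Let $A\ge3$, $\delta\le1/4$, $\kappa\ge1$ and $d=\lceil\log_2(mS^2L)\rceil$. Assume $L\ge Cd$ and $S\ge C\kappa d$. If a team of $m$ agents solves AX on $\mathfrak M(L,S,\kappa,S)$, then on some MDP in this class it runs for more than

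$$\frac{LS}{C\kappa d}$$

ticks with probability at least $1/2$. This MDP satisfies $\mathcal S_{\kappa L}^\to=\mathcal S_L^\to$.

Appendix H shows that $L$ ticks are needed even for multi-goal SSP. Suppose that $A\ge3$, $\varepsilon\le1/2$, $\delta\le1/4$ and $\kappa\ge1+\varepsilon$, and that $L$ is an integer with $Cd\le L\le S-2$. Then, for teams as large as in Thm. 3.2, the optimal time on $\mathfrak M(L,S,\kappa,S)$ is $L+LS/\kappa$ up to a factor $O(d)$.

For example, take $L=\lceil\log^2S\rceil$, $\kappa=2$ and a sufficiently large team of size polynomial in $S$. Multi-goal SSP then takes $O(\log^2S)$ ticks, while AX takes $\Omega(S)$.

### 4.1 Proof Sketch

The hard MDP has about $S/(\kappa d)$ stages. Each stage contains a lock with a secret of $d$ bits, too long for the team to guess. Each position in the lock is a block of about $4\kappa$ states, one of which is entered at random. Hence the lock alone makes none of these states $\kappa L$-controllable.

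The key of a stage gives direct access to the blocks along the correct combination. This reveals the secret and makes exactly those blocks controllable. Behind the lock, a corridor of $d$ slow states leads to the next key. Even the luckiest agent needs $\Omega(L)$ ticks to cross it. The full proof is in Appendix G.

## 5. Conclusion

Autonomous exploration and multi-goal SSP share a sample complexity rate, but their parallel times can differ exponentially. The gap is governed by how many states lie beyond the exploration radius.

Our results assume unit costs and known bounds $S$ and $N$. We have not optimized the team size or the computation of the equilibrium, and a factor $\log(mSL)$ remains between the upper and lower bounds for AX.

## A. Basic Properties of the Pessimistic Model

In every optimization below, only finitely many states have an action other than RESET. A finite optimal value is therefore attained by a deterministic stationary policy and satisfies the Bellman equation (Bertsekas & Tsitsiklis, 1991). We also use two elementary facts about a deterministic stationary policy $\pi$.

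- **Drift.** If $f\ge0$ and $f(s)\ge c+P_{s,\pi(s)}f$ for all $s\ne g$, where $c>0$, then $V_g^\pi\le f/c$. This follows by iterating the inequality.
- **Renewal.** Run $\pi$ from $s_0$ until it reaches $g$ or completes a RESET. If this takes $\ell<\infty$ steps in expectation and ends at $g$ with probability $p$, then $V^\pi_g(s_0)=\ell/p$.

**Lemma A.1.** Let $\mathcal X$ be finite, and suppose $P-3\beta\le\hat P\le P$ on all rows in $\mathcal X\times\mathcal A'$.

(a) Let $\mathcal D\subseteq\mathcal X\times\mathcal A'$ and $\hat V_{\mathcal D,g}(s_0)<\infty$. Then a stationary policy $\hat\pi$ attaining $\hat V_{\mathcal D,g}$ is restricted on $\mathcal X$, and $V^{\hat\pi}_g\le\hat V_{\mathcal D,g}$.

(b) Let $\beta=\varepsilon/(12SL^2)$, $|\mathcal X\cup\{g\}|\le S$ and $V^*_{\mathcal X,g}(s_0)\le L$. Then $\hat V_{\mathcal X\times\mathcal A',g}(s_0)\le V^*_{\mathcal X,g}(s_0)+\varepsilon$.

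*Proof.* (a) Put $f=\hat V_{\mathcal D,g}$. RESET is always available, so $f\le1+f(s_0)=f(\bot)$. Passing from $\hat M$ to $M$ only moves probability from $\bot$ to other states. Hence $f(s)\ge1+P_{s,\hat\pi(s)}f$ for $s\neq g$, and drift applies.

(b) Put $f=V^*_{\mathcal X,g}$ and $f(\bot)=1+f(s_0)$. Then $0\le f\le L+1$, and $f=f(\bot)$ outside $\mathcal X\cup\{g\}$. So passing from $M$ to $\hat M$ raises the expected next value of $f$ by at most $3\beta S(L+1)\le\varepsilon/(2L)$. By drift, the optimal restricted policy of $M$ has value at most $f(s_0)/(1-\varepsilon/(2L))\le f(s_0)+\varepsilon$ in $\hat M$. ∎

## B. High-Probability Event

For every pair in $\mathcal S_{\kappa L}^\to\times\mathcal A'$, draw $n$ independent successors in advance. Call this the *table*. When a pair is learned, give these successors to its $n$ selected reporters. The reporters are selected before their transitions are drawn, and each entry is used at most once. So the law of the run is unchanged.

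Define $\hat P$ from the table by (2) for all these pairs, whether or not they are ever learned. Set $\hat P=0$ on all other pairs in $\mathcal S\times\mathcal A'$.

**Lemma B.1.** With probability at least $1-\delta$, the following event $\mathcal E$ holds.

1. $P-3\beta\le\hat P\le P$ on all rows of the table.
2. For all $t\le T+1$, we have $\mathcal K_t\subseteq\mathcal S_{\kappa L}^\to$, $|\mathcal V_t|\le Z$ and $\|\mu_t\|_1\le3T$.
3. The algorithm does not abort.

*Proof.* Enumerate the states. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $n$ samples is uniformly within $\beta/2$ of the true one, except with probability $2e^{-n\beta^2/2}\le\delta/(2NA)$. Every point mass is then within $\beta$. A union bound gives item 1 with probability at least $1-\delta/2$.

Fix a table that satisfies item 1. If we ignore aborts, the table determines the whole sequence $(\mathcal D_t,\mathcal V_t,\mathcal K_t,\mu_t,x_t)$. The sets increase with $t$, and $\mathcal D_{t+1}\subseteq\mathcal K_t\times\mathcal A'$. By induction, Lem. A.1(a) and (1) give $\mathcal K_t\subseteq\mathcal S_{\kappa L}^\to$. Hence $|\mathcal V_t|\le1+NA/(2\beta)\le Z$ and $\|\mu_t\|_1\le t(1+\zeta Z)\le3T$. This proves item 2.

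For item 3, let the agents follow the policies $\pi_t$ determined by the table. This agrees with the actual run until its first abort. Define

$$\Pi_t(s,s')=\sum_{a:(s,a)\in\mathcal D_{t+1}}\pi_t(a|s)\hat P_{s,a}(s').$$

This matrix is entrywise at most the true transition matrix of $\pi_t$. Unrolling step 4 gives $\mu_t=\sum_{i\le t}b_i\Pi_i\cdots\Pi_{t-1}$.

The term $\mathbf 1_{\{s_0\}}\Pi_i\cdots\Pi_{t-1}$ is at most the law of the position of a member of squad $(i,t)$ at tick $t$. The fictitious terms have total mass at most $T\zeta Z=\theta/2$. So if $x_t(s,a)\ge\theta$, the expected number of reporters who take $(s,a)$ at tick $t$ is at least $w\theta/2\ge2n$.

These agents have not used the table before tick $t$, so their positions and actions are independent. By the Chernoff bound, fewer than $n$ of them take $(s,a)$ with probability at most $e^{-n/4}\le\delta/(2NA)$. At most $NA$ pairs are learned, and a union bound finishes the proof. ∎

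## C. Analysis of the Market

### C.1 Existence of the Equilibrium

*Proof of Lem. 3.1.* If $U=0$, take $h=0$ and any allocation. Otherwise, let $\mathcal H=\{h\ge0:bh=U\}$, which is a compact simplex. Let $u(s)$ be the number of unlearned actions at $s$, and define

$$v_h(s)=\max\Big(\{u(s)/\mu(s)\}\cup\{\hat P_{s,a}h:(s,a)\in\mathcal D\}\Big).$$

Let $\Phi(h)$ be the set of allocations $x$ such that

$$x(s,a)v_h(s)=\begin{cases}x(s,a)\,\hat P_{s,a}h&\text{if }(s,a)\in\mathcal D,\\1&\text{otherwise.}\end{cases}\tag{5}$$

These equations are linear in $x$ and continuous in $(h,x)$. So $\Phi$ has convex values and a closed graph.

The set $\Phi(h)$ is nonempty. Give mass $1/v_h(s)$ to each unlearned action at $s$, which uses at most $\mu(s)$. If mass remains, then either $u(s)=0$ or $v_h(s)>u(s)/\mu(s)$. In both cases a learned action attains $v_h(s)$, and it receives the remainder.

The vector with entries $\mu(s)v_h(s)/\nu_x(s)$ is nonzero because $U>0$. Let $F(h,x)$ be its positive multiple in $\mathcal H$. The map $F$ is continuous. By Kakutani's theorem, the correspondence $(h,x)\mapsto\{F(h,x)\}\times\Phi(h)$ has a fixed point. At this point, $\mu(s)v_h(s)=\lambda\nu_x(s)h(s)$ for all $s$ and some $\lambda>0$. Summing (5) over all pairs gives

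$$\sum_s\mu(s)v_h(s)=(\nu_x-b)h+U=\nu_xh>0.$$

Hence $\lambda=1$. The left side of (3) therefore equals $v_h(s)$, and (3) follows from (5) and the definition of $v_h$. ∎

### C.2 The Propagation Property

Run a deterministic stationary policy $\pi$ from $s_0$ in $\hat M$, and denote its trajectory by $(X_j,a_j)_{j\ge0}$. This trajectory exists only in the analysis. The table, and hence the sequence computed by the algorithm, is fixed. Define

$$\sigma_t=\min\{j:(X_j,a_j)\notin\mathcal D_t\}.$$

**Lemma C.1 (Propagation).** Assume $\mathcal E$. Let $1\le t_0<t_1\le T+1$ and $0\le q\le1/2$. Let $\mathcal F$ be an event of probability $p\ge p_0$, and let $\tau$ be a random index with $\mathbb E[\tau\mid\mathcal F]<\infty$. Suppose that:

- on $\mathcal F$, none of $a_0,\dots,a_\tau$ is RESET, and $(X_\tau,a_\tau)\notin\mathcal D_{t_1}$;
- $\Pr(X_{\sigma_t}\notin\mathcal K_t\mid\mathcal F)\le q$ for all $t_0\le t<t_1$.

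Then

$$t_1-t_0\le\frac{1+\eta}{1-q}\,\mathbb E[\tau+1\mid\mathcal F].$$

*Proof.* If $\sigma_t<\infty$ and $a_{\sigma_t}\ne\mathrm{RESET}$, let

$$Y_t=\frac1{x_t(X_{\sigma_t},a_{\sigma_t})}\prod_{j=0}^{\sigma_t}\frac{\mu_t(X_j)}{\mu_{t+1}(X_j)}.$$

All states in this product lie in $\mathcal V_t$. Otherwise let $Y_t=0$. On $\mathcal F$ we have $\sigma_{t_0}\le\dots\le\sigma_{t_1}\le\tau$, so the first case applies.

*Step 1: each $Y_t$ has small mean.* For a trajectory started at $s\in\mathcal V_t$, let $y_i(s)$ be the expectation of $Y_t\,\mathbb I[\sigma_t<i]$. Then $y_0=0$. Writing $a=\pi(s)$,

$$y_{i+1}(s)=\frac{\mu_t(s)}{\mu_{t+1}(s)}\cdot\begin{cases}0&\text{if }a=\mathrm{RESET},\\ \hat P_{s,a}y_i&\text{if }(s,a)\in\mathcal D_t,\\ 1/x_t(s,a)&\text{otherwise.}\end{cases}$$

Since $\mu_{t+1}\ge\nu_{x_t}$ on $\mathcal V_t$, induction and (3) give $y_i\le h_t$ for all $i$. Thus $\mathbb EY_t\le h_t(s_0)\le b_th_t\le ZA$. By Jensen's inequality,

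$$\mathbb E[\ln Y_t\mid\mathcal F]\le\ln(ZA/p_0).\tag{6}$$

*Step 2: their product is large.* Fix a trajectory in $\mathcal F$. For $j\le\sigma_{t_1}$, let $t(j)$ be the first $t\ge t_0$ with $\sigma_t\ge j$. For each $j$, the ratios telescope over time:

$$\prod_{t=t_0}^{t_1-1}Y_t=\prod_{t=t_0}^{t_1-1}\frac1{x_t(X_{\sigma_t},a_{\sigma_t})}\ \prod_{j=0}^{\sigma_{t_1}}\frac{\mu_{t(j)}(X_j)}{\mu_{t_1}(X_j)}.$$

In the second product, every numerator is at least $\zeta$ and every denominator is at most $3T$. In the first product, write $x=x_t(X_{\sigma_t},a_{\sigma_t})$ and distinguish three kinds of tick.

- *Blocked:* $X_{\sigma_t}\notin\mathcal K_t$. Then $1/x\ge1/(3T)$.
- *Stalled:* not blocked, and $\sigma_{t+1}=\sigma_t$. Step 3 of Alg. 1 did not learn the pair, so $1/x>1/\theta$.
- *Advancing:* not blocked, and $\sigma_{t+1}>\sigma_t$. For $j=\sigma_t+1$ we have $t(j)=t+1$. Nonzero entries of $\hat P$ are at least $\beta$, so $\mu_{t+1}(X_j)\ge\beta x$. The factor $1/x$ and the $j$-th numerator together contribute at least $\beta\ge\zeta/\theta$.

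Different advancing ticks use different indices $j$. Let $D=t_1-t_0$, and let $D_0$ be the number of blocked ticks. Then

$$\prod_{t=t_0}^{t_1-1}Y_t\ \ge\ \theta^{-(D-D_0)}\,(3T)^{-D}\,\Big(\frac\zeta{3T}\Big)^{\tau+1}.$$

*Step 3: comparison.* Take logarithms and condition on $\mathcal F$. Using (6) and $\mathbb E[D_0\mid\mathcal F]\le qD$, we get

$$D\Big((1-q)\ln\frac1\theta-\ln\frac{3TZA}{p_0}\Big)\le\mathbb E[\tau+1\mid\mathcal F]\,\ln\frac{6T^2Z}\theta.$$

Let $c=2+3/\eta$ and $G=6T^2ZA/p_0$, so that $\theta=G^{-c}$. Dividing by $\ln G$ gives

$$D\big((1-q)c-1\big)\le(c+1)\,\mathbb E[\tau+1\mid\mathcal F].$$

Since $q\le1/2$, we have $(1-q)c-1\ge(1-q)(c-2)$. Finally, $(c+1)/(c-2)=1+\eta$. ∎

## D. Proof of Thm. 3.2

Assume $\mathcal E$. Call a state $g$ *finished* at time $t$ if $\{g\}\times\mathcal A'\subseteq\mathcal D_t$. We prove by induction on $r\le\lceil S/k\rceil$ that every $g_i$ with $i\le rk$ is finished at time $1+r\Delta$. The case $r=0$ is empty.

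Let $t_0=1+r\Delta$ and $t_1=t_0+\Delta$. Suppose for contradiction that $(g,a)\notin\mathcal D_{t_1}$ for some $a\in\mathcal A'$ and $g=g_i$ with $rk<i\le(r+1)k$. If $g=s_0$, apply Lem. C.1 with $\pi(s_0)=a$, $\tau=0$ and the sure event. This gives $\Delta\le(1+\eta)/(1-q)$, a contradiction. So assume $g\ne s_0$.

**A path to the goal.** Let $\mathcal X=\{g_1,\dots,g_{i-1}\}$. By Lem. A.1(b), some deterministic stationary policy $\pi$ restricted on $\mathcal X$ reaches $g$ in $\hat M$ in expected time at most $L+1$. Redefine $\pi(g)=a$.

Let $\tau$ be the hitting time of $g$, and let $\mathcal F$ be the event that $g$ is reached before the first RESET. With $\ell$ and $p=\Pr(\mathcal F)$ as in the renewal identity, $\ell/p\le L+1$. Since $\ell\ge1$ and $\mathbb E[\tau\,\mathbb I_{\mathcal F}]\le\ell$,

$$p\ge p_0,\qquad\mathbb E[\tau+1\mid\mathcal F]\le L+2.$$

**Blocking is unlikely.** Fix $t\in[t_0,t_1)$. The states $g_1,\dots,g_{rk}$ are finished, and hence admitted. The state $g_{rk+1}$ is admitted too, by Lem. A.1(b) and $L+\varepsilon\le\kappa L$. So at most $k-1$ states of $\mathcal X\cup\{g\}$ lie outside $\mathcal K_t$. Let $z$ be one of them.

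Let $\pi'$ follow $\pi$ wherever $(s,\pi(s))\in\mathcal D_t$ and take RESET elsewhere, in particular at $g$. In $\hat M$, it completes its first RESET within $\ell+p$ steps in expectation. Let $p_z$ be the probability that it reaches $z$ before then. Then $p_z\ge\Pr(\mathcal F,\,X_{\sigma_t}=z)$. If $p_z>0$, renewal and $z\notin\mathcal K_t$ give

$$\kappa L<\hat V_{\mathcal D_t,z}(s_0)\le\frac{\ell+p}{p_z},\qquad\text{so}\qquad\frac{p_z}p\le\frac{L+2}{\kappa L}\le\frac3\kappa.$$

On $\mathcal F$ we have $X_{\sigma_t}\in\mathcal X\cup\{g\}$. Summing over $z$ gives $\Pr(X_{\sigma_t}\notin\mathcal K_t\mid\mathcal F)\le q$. Lem. C.1 now yields $\Delta\le(1+\eta)(L+2)/(1-q)$, which contradicts the definition of $\Delta$. The induction is complete.

**Correctness.** Every state of $\mathcal S_L^\to$ is finished at time $T+1$. By Lem. A.1, each $g\in\mathcal S_L^\to$ lies in $\mathcal K_{T+1}$, and its output policy satisfies

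$$V_g^{\pi_g}(s_0)\le\hat V_{\mathcal D_{T+1},g}(s_0)\le V^*_{\mathcal S_L^\to,g}(s_0)+\varepsilon.$$

**Time and team size.** We have $T\le(1+\eta)(L+3)\lceil S/k\rceil/(1-q)$. If $k=S$, then $1/(1-q)\le1+2q\le1+6S/\kappa$. If $k<S$, then $\kappa/6\le k<S$, so

$$\frac{\lceil S/k\rceil}{1-q}\le2\Big(\frac{6S}\kappa+1\Big)\le1+\frac{18S}\kappa.$$

In particular, $T=O(LS)$. The team has at most $T^2w$ agents, which by (4) is $(LNA/\varepsilon)^{O(1/\eta)}\ln(2/\delta)$. ∎

## E. Proof of Thm. 3.4

The second stage combines an optimal design, as in Zhang et al. (2022), with the variance argument of Azar et al. (2013).

**Reduction.** Run Alg. 1 with error $1$, $\eta=1$ and confidence $\delta/2$. This determines $m_0$. Starting from $\mathcal X=\{s_0\}$, repeatedly add any state $g$ with $\hat V_{\mathcal D_{T+1}\cap(\mathcal X\times\mathcal A'),g}(s_0)\le2L$.

By Appendix D and Lem. A.1, $\mathcal S_L^\to\subseteq\mathcal X\subseteq\mathcal S_{2L}^\to$. Moreover, for each $g\in\mathcal X$ we hold a policy restricted on $\mathcal X$ whose value is at most $B=3L$ from every state.

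Following Cai et al. (2022), merge all other states into one state with only the RESET action. The resulting MDP $M^\dagger$ has $K\le S_{2L}+1$ states. From now on, $P$ and $V^*_g\le B$ refer to $M^\dagger$. It suffices to find an $\varepsilon L$-optimal policy in $M^\dagger$ for each $g\in\mathcal X$.

Choose a small universal constant $c$, and then a large one $C'$. Set

$$\xi=\frac{c\,\varepsilon^{2/3}}B,\qquad\iota=C'\ln\frac{KAB}{\varepsilon\delta},\qquad H=\lceil4B\rceil\lceil\log_2(1/\xi)\rceil\le B\iota,$$

$$n_1=\Big\lceil\frac{K^2\iota^3}{\xi^2}\Big\rceil,\qquad R=\Big\lceil\frac{KA\iota}{c^2\varepsilon^2}\Big\rceil,\qquad\lambda=\frac{2n_1}R.$$

For large $C'$, a union bound shows that all concentration statements below hold together with probability at least $1-\delta/2$. All models use the exact RESET rows.

**First batch.** A *sweep* runs $4n_1$ episodes for each $(s,a)\in\mathcal X\times\mathcal A'$. Each episode follows the policy for $s$ for at most $\lceil2B\rceil$ steps and takes $a$ on arrival. It succeeds with probability at least $1/2$. By the Chernoff bound, a sweep gives $n_1$ samples of every pair.

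Run one sweep and apply (2) with $\beta=\xi/(3K)$. By Hoeffding's inequality, this gives $\tilde P\le P$ with every row missing at most $\xi$ mass.

For a deterministic stationary policy $\pi$, let $\tilde\rho^\pi(s,a)$ be its expected number of visits to $(s,a)$ in $H$ steps from $s_0$ under $\tilde P$. Missing mass is discarded. Let $\tilde\rho$ maximize $\sum_{s,a}\ln(\tilde\rho(s,a)+\lambda)$ over mixtures of these vectors. First-order optimality gives

$$\sum_{s,a}\frac{\tilde\rho^\pi(s,a)}{\tilde\rho(s,a)+\lambda}\le KA\qquad\text{for every }\pi.\tag{7}$$

**Second batch.** Run another sweep. Also run $R$ episodes of length $H$, with policies drawn independently from the maximizing mixture. Put

$$n(s,a)=\max\{n_1,\lceil R\tilde\rho(s,a)/2\rceil\}\ge R(\tilde\rho(s,a)+\lambda)/4.$$

Since $\tilde P\le P$, the $R$ episodes visit $(s,a)$ at least $R\tilde\rho(s,a)$ times in expectation. Also $n_1\ge H\iota$. The Chernoff bound for variables in $[0,H]$ therefore shows that the batch contains $n(s,a)$ samples of each pair in $\mathcal X\times\mathcal A'$.

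Let $\bar P$ be the empirical model of the first $n(s,a)$ samples of each pair in this batch. These counts were fixed before the batch began. Hoeffding's and Bernstein's inequalities give, for all $s,a,g$,

$$\|\bar P_{s,a}-P_{s,a}\|_1\le\xi,\qquad|(\bar P_{s,a}-P_{s,a})V^*_g|\le\sqrt{\frac{\mathbb V(P_{s,a},V_g^*)\,\iota}{n(s,a)}}+\frac{B\iota}{n_1}.\tag{8}$$

For each goal, output an optimal policy of $\bar P$.

**Accuracy.** Fix $g$ and omit it from the notation. Let $\pi^*$ and $\bar\pi$ be optimal under $P$ and $\bar P$, and let $\bar V$ denote values under $\bar P$. Drift and (8) give

$$\bar V^{\bar\pi}\le\bar V^{\pi^*}\le\frac{V^*}{1-\xi B},\qquad V^*\le V^{\bar\pi}\le\frac{\bar V^{\bar\pi}}{1-2\xi B}.$$

So each $\pi\in\{\pi^*,\bar\pi\}$ satisfies $V^\pi\le2B$ and $\|\bar V^\pi-V^*\|_\infty=O(\xi B^2)$. Let $\rho^\pi$ be its true expected visit counts before reaching $g$. Then $\|\rho^\pi\|_1\le2B$.

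For $s\ne g$ we have $P_{s,a}V^*\ge V^*(s)-1\ge0$. Hence

$$\mathbb V(P_{s,a},V^*)\le P_{s,a}(V^*)^2-V^*(s)^2+2B.$$

Summing with weights $\rho^\pi$, the squares telescope to a nonpositive number. Thus $\sum_{s,a}\rho^\pi(s,a)\mathbb V(P_{s,a},V^*)\le4B^2$.

During the first $H$ steps, the true visit counts exceed $\tilde\rho^\pi$ by at most $H^2\xi$ in total. Applying Markov's inequality in blocks of $\lceil4B\rceil$ steps, the goal is still unreached at step $H$ with probability at most $\xi$. Later visits therefore total at most $2B\xi$ in expectation. So $\rho^\pi\le\tilde\rho^\pi+e$ for some $e\ge0$ with $\|e\|_1\le2H^2\xi$. By (7),

$$\iota\sum_{s,a}\frac{\rho^\pi(s,a)}{n(s,a)}\le\frac{4KA\iota}R+\frac{2H^2\xi\iota}{n_1}\le4c^2\varepsilon^2+2B^2\xi^3\le6c^2\varepsilon^2.$$

Subtracting the two Bellman equations of $\pi$ gives

$$\bar V^\pi(s_0)-V^\pi(s_0)=\sum_{s,a}\rho^\pi(s,a)(\bar P_{s,a}-P_{s,a})\bar V^\pi.$$

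Split $\bar V^\pi$ into $V^*$ and $\bar V^\pi-V^*$. By (8) and the Cauchy–Schwarz inequality, the absolute value of this sum is at most

$$\sqrt{4B^2\cdot6c^2\varepsilon^2}+\frac{2B^2\iota}{n_1}+O(\xi^2B^3)=O(c\,\varepsilon B).$$

Apply this to both policies and use $\bar V^{\bar\pi}\le\bar V^{\pi^*}$. For small $c$, we obtain $V^{\bar\pi}(s_0)\le V^*(s_0)+\varepsilon L$.

**Time.** Each batch consists of $E=O(R+KAn_1)$ episodes of length $O(H)$, all specified in advance. A team of $m$ agents runs them in $O(H(1+E/m))$ ticks. Adding the $O(L+LS/\kappa)$ ticks of Alg. 1 proves the theorem. ∎

## F. Proof of Thm. 3.5

Include the step index in the state, so that there are at most $N=SH$ states. Let $\mathcal A'$ be the whole action set, and set $\hat P=0$ on the last layer. Run Alg. 1 with the admission rule $\mathcal K_t=\mathcal V_t$, with the parameters (4), and with

$$\beta=\frac\varepsilon{6SH^2},\qquad p_0=\frac\varepsilon{2H},\qquad T=\lfloor(1+\eta)H\rfloor+1.$$

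Squad $(i,j)$ starts its episode at tick $i$. Agents outside $\mathcal V_t$ act arbitrarily.

Let the table cover all layers but the last. The proofs of Lems. B.1 and C.1 remain valid. They use the admission rule only to confine $\mathcal K_t$ to a fixed set of at most $N$ states, and they hold for all $\beta\le1/6$, $p_0\le1$ and $T\ge1$.

For a deterministic Markov policy, let $\mathcal F$ be the event that, in $\hat M$, it takes a pair outside $\mathcal D_{T+1}$ before reaching $\bot$. This happens at an index $\tau\le H-1$. No tick is blocked. If $\Pr(\mathcal F)\ge p_0$, then Lem. C.1 with $q=0$ gives $T\le(1+\eta)H$, which is false. Hence $\Pr(\mathcal F)<p_0$ for every such policy.

Output $\hat P$ on the learned pairs and zero elsewhere, where lost mass earns no further reward. This model is at most $P$ entrywise. Under any deterministic Markov policy, it loses mass at most $3\beta SH+p_0=\varepsilon/H$ before the last layer. It therefore underestimates each value by an amount in $[0,\varepsilon]$, so its optimal policy is $\varepsilon$-optimal. ∎

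## G. Analysis of the Lower Bound

Take $C=16000$, and set

$$W=\lfloor4\kappa\rfloor+1\le5\kappa,\qquad J=\lfloor S/(40\kappa d)\rfloor\ge400.$$

We use the actions $0$, $1$ and RESET. Any further action copies action $0$. A *switch with $y$ exits* is a deterministic binary tree with $y-1$ states, in which each exit can be taken within $\lceil\log_2y\rceil$ steps from the root.

**The construction of hard MDPs.** Given secrets $\omega_1,\dots,\omega_J\in\{0,1\}^d$, define the transitions under actions $0$ and $1$ as follows.

- **Entrance.** From $s_0$, the agent moves to the root of the hub with probability $4/L$. Otherwise it stays at $s_0$.
- **Hub.** This is a switch with exits $0,\dots,J$. Exit $0$ leads to a state $r_1$. Exit $j\ge1$ leads to a uniformly random state of block $(j,\emptyset)$.
- **Lock $j$.** For each binary word $u$ of length at most $d$, there is a block $(j,u)$ of $W$ states. If $|u|<d$, action $a$ leads to a uniformly random state of block $(j,ua)$. Block $(j,\omega_j)$ leads to the start of corridor $j$. The other blocks of depth $d$ lead to $s_0$.
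- **Key $j$.** This is a switch with root $r_j$ and $(d+1)W$ exits. Exit $(l,i)$ leads to the $i$-th state of block $(j,u)$, where $u$ is the prefix of $\omega_j$ of length $l\in\{0,\dots,d\}$.
- **Corridor $j$.** This is a chain of $d$ states followed by $r_{j+1}$. In each of them, the agent advances with probability $4d/L$ and otherwise stays.
- **Goal.** The state $g=r_{J+1}$ leads to $s_0$.

Call a state *bad* if it lies in a block $(j,u)$ where $u$ is not a prefix of $\omega_j$. All other states are *good*. The number of good states is

$$2+J\big(2(d+1)W+d\big)\le2+21\kappa dJ\le S.$$

Every switch has at most $S$ exits, so its depth is at most $d$.

**Lemma G.1.** Both $\mathcal S_L^\to$ and $\mathcal S_{\kappa L}^\to$ equal the set of good states.

*Proof.* We list the good states so that each is reached through earlier ones in expected time at most $L$. Begin with $s_0$, the hub and $r_1$, which take time at most $L/4+d$.

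Suppose $r_j$ is reached through earlier states in time at most $L/2+2d+1$. Next list the rest of key $j$, and then the good blocks of lock $j$. Through the key, each of these states is reached in time at most $L/2+3d+1\le L$.

Then list corridor $j$ and $r_{j+1}$. To reach them, take exit $j$ of the hub and play $\omega_j$. This route uses only earlier states and takes time at most

$$L/4+d+(d+1)+L/4=L/2+2d+1.$$

By induction and (1), every good state lies in $\mathcal S_L^\to$.

Now let $z$ be bad, and let $\tau$ be its hitting time under any policy with $\mathbb E\tau<\infty$. The only cycles that avoid $s_0$ are the self-loops in the corridors. So the block of $z$ is entered at most once per departure from $s_0$, and always at a uniformly random state. Each step is a departure with conditional probability at most $4/L$. Therefore

$$1\le\frac{\mathbb E[\text{number of departures up to time }\tau]}W\le\frac{4\,\mathbb E\tau}{LW}.$$

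Hence $\mathbb E\tau\ge WL/4>\kappa L$, and $z\notin\mathcal S_{\kappa L}^\to$. ∎

**Lemma G.2.** Let the secrets be independent and uniform, and let $T'=\lfloor JL/22\rfloor$. Any team of $m$ agents visits $g$ within $T'$ ticks with probability at most $1/22$.

*Proof.* Let $\tau_j$ be the first time at which some agent is at $r_j$.

For $1\le j\le J$, let $E_j$ be the event that some agent is in block $(j,\omega_j)$ at a time at most $\min\{\tau_j,T'\}$. Modify the MDP so that all exits of key $j$, and all blocks of depth $d$ in lock $j$, lead to $s_0$. The modified MDP does not depend on $\omega_j$.

Couple the two runs so that they agree up to and including the first time an agent is at $r_j$ or in block $(j,\omega_j)$. On $E_j$, the modified run then visits block $(j,\omega_j)$ by time $T'$. By that time it has visited at most $mT'$ blocks, and these are independent of $\omega_j$. Hence $\Pr(E_j)\le mT'2^{-d}$.

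Let $E_0$ be the event that some agent enters a corridor by time $T'$ and crosses it within $L/22$ ticks. For a given agent and entry time, this requires $d$ successes among $\lfloor L/22\rfloor$ trials. Its probability is at most

$$\binom{\lfloor L/22\rfloor}d\Big(\frac{4d}L\Big)^d\le\Big(\frac{4e}{22}\Big)^d\le2^{-d}.$$

So $\Pr(E_0)\le mT'2^{-d}$ as well.

Suppose that none of $E_0,\dots,E_J$ occurs, and that $\tau_{j+1}\le T'$. The first agent to reach $r_{j+1}$ came through corridor $j$. Since $E_0$ fails, it was in block $(j,\omega_j)$ at some time $t<\tau_{j+1}-L/22$. Since $E_j$ fails, $\tau_j<t$.

By downward induction, $\tau_{J+1}\le T'$ would give $\tau_1<T'-JL/22\le0$, which is impossible. Using $J+1\le S$ and $2^d\ge mS^2L$, we conclude that

$$\Pr(\tau_{J+1}\le T')\le(J+1)\,mT'\,2^{-d}\le\frac1{22}.\qquad∎$$

*Proof of Thm. 4.1.* By Lem. G.1, every MDP in the family lies in $\mathfrak M(L,S,\kappa,S)$ and has $g\in\mathcal S_L^\to$.

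Extend the given algorithm as follows. After it stops, one agent takes RESET and runs $\pi_g$ for $\lceil4L\rceil$ ticks. If the output is correct, then $V_g^{\pi_g}(s_0)\le2L$. By Markov's inequality, this agent then reaches $g$ with probability at least $1/2$.

Let $T_0=T'-\lceil4L\rceil-1$. By Lem. G.2, the algorithm stops by time $T_0$ with a correct output with probability at most $1/11$. So it stops by time $T_0$ with probability at most $1/11+1/4<1/2$. This is an average over the secrets, so the same bound holds for some fixed choice of them. Finally,

$$T_0\ge\frac{JL}{22}-7L\ge\frac{JL}{44}\ge\frac{LS}{3520\,\kappa d}.\qquad∎$$

## H. Lower Bound for Multi-Goal SSP

**Theorem H.1.** Let $L$ be an integer, $S\ge L+2$, $A\ge3$ and $\varepsilon\le1/2$. Suppose a team of any size solves multi-goal SSP on all instances with at most $S$ states. Then on some instance it stops in fewer than $L$ ticks with probability at most $2\delta$.

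*Proof.* Take a deterministic path $s_0,\dots,s_{L-1}$. At its last state, actions $0$ and $1$ lead to two states $g$ and $g'$, both of which return to $s_0$. Further actions copy action $0$. The two ways of assigning $g$ and $g'$ give two MDPs, and they are indistinguishable during the first $L-1$ ticks.

Consider any policy for $g$ with finite value in both MDPs. In one of them, its first choice at the fork is wrong with probability at least $1/2$. Its value there is at least $\frac12L+\frac12(2L+1)>(1+\varepsilon)L$. So no output is correct for both MDPs.

An output produced in fewer than $L$ ticks has the same law in both. The probability of stopping that early is therefore at most the sum of the two error probabilities, which is at most $2\delta$. ∎
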